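# PADÉ SUMMATION OF MULTIVARIATE INTEGRAL PERTURBATION SERIES: CONVERGENCE ALMOST EVERYWHERE

Claude

*Autonomous unpublished manuscript*

## Abstract

Dash expanded the $N$-dimensional Gaussian and Student-t integrals about a one-factor matrix, and proposed summing the series with Padé approximants. We show that the Gaussian series can diverge. Its diagonal Padé approximants nevertheless converge geometrically, at a rate that we find exactly, for every starting matrix and almost every covariance matrix and vector of limits. The Student-t series is summed for all limits and almost every matrix. A Gaussian example with zero limits shows that the Padé sequence can be unbounded.

The proofs rest on a pointwise form of Stahl's theorem. Take a multivalued solution of a linear differential equation with polynomial coefficients, regular at the expansion point and with no essential singularity off its Stahl cut. Then the whole diagonal Padé sequence converges off the cut, outside a set of Hausdorff dimension zero. If the equation is Fuchsian, a compact set off the cut contains $O(\log^2 n)$ spurious poles at order $n$.

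## 1. Introduction

Gaussian and Student-t integrals in many dimensions occur throughout statistics and finance. Dash [i] expanded them in the difference between the inverse of the correlation matrix and the inverse of a one-factor approximation. Every term reduces to integrals in one or two dimensions. He claimed without proof that the series converges, and that Padé approximants would sum it even if it did not. He also proposed an error law that is exponential in the order.

In this paper we show that the first claim is false, while the second claim and the exponential law hold for almost all inputs. We also give a rule for discarding bad approximants, which needs no restriction on the matrices.

The difficulty is that the approximants are wanted at one prescribed point. The general theorem for functions with branch points is due to Stahl [ii]. It gives convergence in capacity, and shows that the approximant of order $n$ has $o(n)$ "spurious" poles where the function is regular. Convergence in capacity need not give convergence at any point other than the expansion point [iii].

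More is known when the jump of the function across its cut is well behaved. Examples are real cuts with a jump of bounded argument variation [iv], and algebraic or logarithmic branch points in general position [v]. These results do not cover the Gaussian integral, which has an essential singularity on its cut already for $N=1$.

We therefore prove a quantitative form of Stahl's theorem, which allows such singularities and needs no general position. For all algebraic functions it replaces $o(n)$ by $O(\log^2 n)$. Stahl conjectured that the bound there is $O(1)$ [vi]; we do not prove that.

Continuing the Padé remainder across the cut and using the maximum principle is an idea found in work of Nuttall and of Suetin [vii]. Auxiliary polynomials that localize a maximum appear in Refs. ii and viii. The step we believe to be new is to place zeros at every scale near the singular points, and to compare their number with Jensen's bound.

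Sects. 2 and 3 state the results for Gaussian and Student-t integrals, and Sect. 4 states the general theorem. Sect. 5 sets up its proof, with the details in Sects. 6 and 7. Sect. 8 derives differential equations for the integrals, and Sect. 9 applies the general theorem to them. Sect. 10 has the example of divergence. Sect. 11 gives the limitations and a flow chart.

## 2. Summation of the Series for Multivariate Gaussian Integrals

Let $\rho\ne\rho_f$ be positive-definite $N\times N$ matrices, and let $b\in\mathbb R^N$ be the vector of upper limits. Unit diagonals are allowed but not required. Put

$$\varepsilon=\rho^{-1}-\rho_f^{-1},\qquad Q(z)=\rho_f^{-1}+z\varepsilon, \tag{2.1}$$

$$F(z)=\frac{1}{(2\pi)^{N/2}\sqrt{\det\rho}}\int_{x\le b}e^{-x^TQ(z)x/2}\,dx . \tag{2.2}$$

The desired integral is $I=F(1)$. The Taylor coefficients $I^{(\beta)}$ of $F$ at $0$ are the terms of Dash's series. The one-factor form of $\rho_f$ makes them computable, but our proofs do not use it. Let $P_n$ be the value at $z=1$ of the $[n/n]$ Padé approximant of $F$. It uses the terms through order $2n$.

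Let $[\lambda_-,\lambda_+]$ be the smallest closed interval containing $1$ and all the ratios

$$\frac{y^T\rho^{-1}y}{y^T\rho_f^{-1}y},\qquad y\ge0,\ y\ne0 . \tag{2.3}$$

A nonzero quadratic form cannot vanish on an orthant, so $0<\lambda_-<\lambda_+$. Define

$$\alpha=\log\frac{\sqrt{\lambda_+}+\sqrt{\lambda_-}}{\sqrt{\lambda_+}-\sqrt{\lambda_-}} . \tag{2.4}$$

To screen the approximants, fix $0<\eta<\lambda_-$ and give $[k/k]$ the score

$$\sum_j\log^+\frac{\eta}{|1-1/z_j|}, \tag{2.5}$$

where the $z_j$ are its poles, with multiplicity. Let $P_n^*=P_k$, where $k$ has the least score in the range $n-n/\log n\le k\le n$.

**Theorem 1.**

*(a) For every $b$, the series $\sum I^{(\beta)}$ converges if $\lambda_+<2$ and diverges if $\lambda_+>2$.*

*(b) Fix $\rho_f$. For Lebesgue-almost every pair of a positive-definite matrix $\rho$ and a vector $b$,*

$$\lim_{n\to\infty}\frac1{2n}\log|I-P_n|=-\alpha . \tag{2.6}$$

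*(c) Fix any $\rho$ and $\rho_f$. For all $b$ outside the zero set of a nonzero real-analytic function,*

$$\limsup_{n\to\infty}\frac1{2n}\log|I-P_n^*|\le-\alpha . \tag{2.7}$$

For example, let $N=2$ with correlation $-t<0$. The recipe in Eq. (9.4) of Ref. i gives $\rho_f$ the correlation $+t$. Then $\lambda_+=(1+t)/(1-t)$, and the series diverges for $t>1/3$.

Rescaling the coordinates changes none of $I$, $P_n$, $\alpha$. By Fubini's theorem, (b) therefore also holds for almost every choice of a correlation matrix, limits, and a one-factor matrix whose loadings and residual variances are free parameters. If both diagonals are fixed at one, the inputs form a null set, and (c) is the summation result that applies.

## 3. Summation of the Series for Multivariate Student-t Integrals

For $\nu>0$ degrees of freedom, the series is generated by

$$F(z)=\frac{K_{N,\nu}}{\sqrt{\det\rho}}\int_{x\le b}\left(1+\frac{x^TQ(z)x}{\nu}\right)^{-(\nu+N)/2}dx, \tag{3.1}$$

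with the usual normalizing constant $K_{N,\nu}$. We keep the definitions of Sect. 2, replacing the ratios (2.3) by

$$\frac{\nu+x^T\rho^{-1}x}{\nu+x^T\rho_f^{-1}x},\qquad x\le b . \tag{3.2}$$

**Theorem 2.** *Fix any $\rho_f$, $b$ and $\nu$. Then Eq. (2.7) holds for every $\rho$. For almost every positive-definite $\rho$ it also holds with $P_n$ in place of $P_n^*$. The same two statements hold for the Gaussian integral with $b=0$.*

## 4. Pointwise Convergence for Holonomic Functions

We put the expansion point at infinity. Let $f(\zeta)$ be holomorphic there. Assume that $f$ is *holonomic*, meaning that it solves a nontrivial homogeneous linear differential equation with polynomial coefficients. Its diagonal approximant is the unique rational function $\pi_n=p_n/q_n$ with

$$\deg q_n\le n,\qquad R_n=q_nf-p_n=O(\zeta^{-n-1}). \tag{4.1}$$

Cancelling a common factor preserves Eq. (4.1), so we take $p_n,q_n$ coprime.

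Let $\Gamma\subset\mathbb C$ be a nonempty finite union of compact arcs with connected complement. Let $g$ be the Green function of the complement with pole at infinity, extended by zero on $\Gamma$. We call $\Gamma$ a *symmetric cut* for $f$ if the following hold.

- **(S1)** Near each $a\in\Gamma$ we have $g=|\operatorname{Im}\phi^{k/2}|$, where $\phi$ is a conformal coordinate vanishing at $a$ and $k\ge1$ is an integer depending on $a$.
- **(S2)** $f$ extends to a single-valued meromorphic function off $\Gamma$.
- **(S3)** The jump of $f$ across $\Gamma$ does not vanish identically on any subarc.

Every finite union of real intervals satisfies (S1). This is the only case needed for Theorems 1 and 2.

In general we have Stahl's structure theorem [ix]. Suppose $f$ continues along all paths avoiding a finite set, and is not single-valued. Then the minimal compact set outside which $f$ is single-valued and holomorphic consists of finitely many points and a finite union $\Gamma$ of analytic arcs. Its complement is connected, (S3) holds, and $(\partial g/\partial\zeta)^2$ is rational. Condition (S1) is the local normal form of this quadratic differential.

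So a multivalued holonomic function has a symmetric cut provided none of its isolated singularities off $\Gamma$ is essential. This covers every non-rational solution of a Fuchsian equation, and hence every non-rational algebraic function, that is holomorphic at infinity.

Let the equation have order $\omega$. Near $a\in\Gamma$, the vector

$$Y=\left(y,\ (\zeta-a)y',\ \dots,\ (\zeta-a)^{\omega-1}y^{(\omega-1)}\right)$$

of any solution $y$ satisfies a system

$$Y'=BY,\qquad \|B(\zeta)\|=O(|\zeta-a|^{-1-\sigma}). \tag{4.2}$$

Take the least integer $\sigma\ge0$ that works for all $a\in\Gamma$. Fuchsian equations have $\sigma=0$. Put

$$L_n=\log^2n\quad(\sigma=0),\qquad L_n=n^{2\sigma/(2\sigma+1)}\log n\quad(\sigma\ge1). \tag{4.3}$$

Let $D$ be $\mathbb C\setminus\Gamma$ with the finitely many poles of $f$ removed. If the closed disc of radius $\eta$ about $\zeta$ lies in $D$, define the Jensen sum

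$$\mathcal J(\zeta;h)=\sum_{h(t)=0}\log^+\frac{\eta}{|\zeta-t|}, \tag{4.4}$$

counting zeros with multiplicity.

**Theorem 3.** *Let $f$ be holonomic and holomorphic at infinity, with a symmetric cut $\Gamma$.*

*(a) Each compact subset of $D$ contains $O(L_n)$ poles of $\pi_n$ and $O(L_n)$ zeros of $R_n$.*

*(b) For all $\zeta\in D$ outside a set of Hausdorff dimension zero,*

$$\log|f(\zeta)-\pi_n(\zeta)|=-2n\,g(\zeta)+O(L_n\log^2n). \tag{4.5}$$

*(c) For every $\zeta\in D$, with $\eta$ as above,*

$$\log|f(\zeta)-\pi_k(\zeta)|\le-2k\,g(\zeta)+\mathcal J(\zeta;q_k)+O(L_k). \tag{4.6}$$

*There is a constant $C$ such that, for all large $n$, some $k\in[n,n+CL_n\log n]$ has $\mathcal J(\zeta;q_k)\le CL_n\log n$.*

*(d) For all polynomials $p,q$ with $\deg q=n$, the order of vanishing of $f-p/q$ at infinity is at most $2n+O(L_n)$.*

The constants in (b) and (c) may depend on $\zeta$ and $\eta$. Part (d) sharpens, for these functions, the bound $2n+o(n)$ of the functional Roth theorem [x].

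## 5. Formalism for Estimates near the Cut

Throughout, $n$ is large. The letter $C$ denotes constants independent of $n$ and of all the polynomials involved. Define

$$(s,m)=\left(n^{-2},\ \log n\right)\quad(\sigma=0),\qquad (s,m)=\left(n^{-2/(2\sigma+1)},\ n^{2\sigma/(2\sigma+1)}\right)\quad(\sigma\ge1).$$

Then $L_n=m\log n=o(n)$, and

$$n\sqrt s+\log(1/s)+s^{-\sigma}\le Cm . \tag{5.1}$$

By (S1), near each of its points $\Gamma$ consists of $k$ analytic arcs meeting at equal angles, and

$$g(\zeta)\le C\operatorname{dist}(\zeta,\Gamma)^{1/2}. \tag{5.2}$$

Let $A\subset\Gamma$ be a nonempty finite set containing the points with $k\ne2$ and the singular points of the equation on $\Gamma$. Write $d(\zeta)=\operatorname{dist}(\zeta,A)$. Fix a compact neighbourhood $\mathcal U$ of $\Gamma$ containing no other singular point.

Fix a small $c\le1/8$. For $\zeta_0\in\Gamma\setminus A$ and $d=d(\zeta_0)$, let

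$$\Delta=\{|\zeta-\zeta_0|<4cd\}. \tag{5.3}$$

We take $c$ so small that every such disc lies in $\mathcal U$ and is divided into two sides by a single nearly straight arc of $\Gamma$.

Let $f_+$ and $f_-$ be the continuations of $f$ to $\Delta$ from the two sides, and put $w=f_+-f_-$. By (S3), $w$ is a nonzero solution of the equation. Let $G=g$ on the plus side and $G=-g$ on the minus side. By (S1), $G$ is harmonic in $\Delta$.

**Lemma 1.** *We have $|f|\le e^{Cm}$ at the points of $\mathcal U\setminus\Gamma$ with $d(\zeta)\ge s/2$. If $d(\zeta_0)\ge s$, then $|w|\le e^{Cm}$ in $\Delta$, and the mean of $\log|w|$ over the circle $|\zeta-\zeta_0|=cs$ is at least $-Cm$.*

*Proof.* Near $a\in A$, use the coordinate $\phi$. The branch in question is reached from one of finitely many base points by a circular arc of fixed radius and bounded angle, followed by a radial segment. Along this path $\int\|B\|\,|d\zeta|\le Cm$, by Eqs. (4.2) and (5.1).

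Gronwall's inequality, applied in both directions, shows that $\|Y\|$ changes by a factor between $e^{-Cm}$ and $e^{Cm}$. Away from $A$ the corresponding bounds follow by compactness. This gives the upper bounds, and also

$$\max_{j<\omega}|w^{(j)}(\zeta_0)|\ge e^{-Cm}.$$

Cauchy's estimate now gives a point $\zeta'$ with $|\zeta'-\zeta_0|=cs/2$ and $|w(\zeta')|\ge e^{-Cm}$. The Poisson kernel of the circle of radius $cs$, at $\zeta'$, is at least $1/3$. So the nonpositive subharmonic function $\log|w|-Cm$ has a circle mean at least three times its value at $\zeta'$. ∎

Drop the subscript from $p_n,q_n,R_n$. Fix a polynomial $r_0$, vanishing only at the poles of $f$, such that $r_0f$ is holomorphic in $\mathbb C\setminus\Gamma$. Let $r$ be any monic multiple of $r_0$ of degree $\ell\le n$. Scale the pair $(p,q)$ so that

$$\max_\Gamma|rq|=1 . \tag{5.4}$$

**Lemma 2.** *We have*

$$|rq|\le e^{(n+\ell)g}\ \text{ everywhere},\qquad |rR|\le e^{Cm-(n-\ell)g}\ \text{ off }\Gamma\text{ where }d(\zeta)\ge s/2. \tag{5.5}$$

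*Proof.* The first bound is the Bernstein–Walsh inequality.

Let $T$ be the set of points within distance $s$ of $\Gamma$. In a square grid of mesh $s$, take all the squares that come within $2s$ of $\Gamma$, and let $\gamma$ be the oriented boundary of their union. Its points are at distance between $2s$ and $4s$ from $\Gamma$. It has length at most $C/s$ and winds once about each point of $T$.

The function $rR$ is holomorphic off $\Gamma$ and vanishes at infinity. Hence

$$r(\zeta)p(\zeta)=\frac1{2\pi i}\oint_\gamma\frac{r(t)q(t)f(t)}{t-\zeta}\,dt,\qquad\zeta\in T .$$

By Lemma 1 and Eqs. (5.1) and (5.2), this gives $|rp|\le e^{Cm}$ on $T$. Also $ng\le Cm$ there. The second bound follows in $T$, including all of $\partial T$, from $rR=rqf-rp$.

Outside $T$, the function $\log|rR|+(n-\ell)g$ is subharmonic and tends to $-\infty$ at infinity. The maximum principle completes the proof. ∎

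The next lemma says that $r$ cannot have many zeros near a point where $rq$ is largest. Write $R_\pm=qf_\pm-p$ in $\Delta$.

**Lemma 3.** *Suppose the maximum (5.4) is attained at $\zeta_0$, and $d=d(\zeta_0)\ge s$. After exchanging the two sides if necessary, the subharmonic function*

$$W=\log|rR_+|+nG \tag{5.6}$$

*satisfies $W\le C(m+\ell\sqrt d)$ in $\Delta$, and $W(\zeta_1)\ge-Cm$ at some point with $|\zeta_1-\zeta_0|\le cd$. Consequently $r$ has at most*

$$C_1\left(m+\ell\sqrt d\right) \tag{5.7}$$

*zeros within distance $cd$ of $\zeta_0$, where $C_1$ does not depend on $r$.*

*Proof.* On the plus side, $R_+=R$ and $G=g$. On the minus side, $R_+=R+wq$ and $G=-g$. In both cases Lemmas 1 and 2 give $W\le Cm+\ell g$. This extends to the arc by continuity, and Eq. (5.2) gives the upper bound.

The mean of $\log|rq|$ over $|\zeta-\zeta_0|=cs$ is at least its value at the centre, which is zero. By Lemma 1, some $\zeta_1$ on this circle has $|wrq|\ge e^{-Cm}$. Now

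$$wrq=rR_+-rR_-,\qquad n|G(\zeta_1)|\le Cn\sqrt s\le Cm .$$

This gives the lower bound for one choice of sides.

Apply Jensen's formula on the disc of radius $3cd$ about $\zeta_1$. The harmonic term $nG$ does not affect the count. The zeros in question lie within $2cd$ of $\zeta_1$, so each contributes at least $\log(3/2)$. This gives Eq. (5.7). ∎

## 6. Details of the Main Estimate

**Proposition 4.** *The pairs $(p_n,q_n)$ can be scaled so that*

$$U=\log|q_n|-ng,\qquad V=\log|R_n|+ng$$

*satisfy, for each compact $K\subset D$ and all large $n$,*

$$\sup_KU\le C_KL_n,\qquad\sup_KV\le C_KL_n,\qquad\int_K(|U|+|V|)\,d\mathrm{Area}\le C_KL_n. \tag{6.1}$$

*Proof.* **Choice of the multiplier.** Let $\bar\ell=C_0L_n$. The constants $C_0$ and $j_0\ge0$ are chosen below.

For each integer $j\ge j_0$ with $2^{-j}\ge s$, take a set $Z_j\subset\Gamma$ that comes within $c2^{-j-1}$ of every point of $\Gamma$ with $d(\zeta)\le2^{-j}$. Those points lie in $|A|$ discs of radius $2^{-j}$, so we can arrange $|Z_j|\le C_2$ for all $j$.

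Form $r$ from $r_0$ by adding:

- a zero of order $\lceil C_*m\rceil$ at each point of $A$, where $C_*$ is a large constant;
- a zero of order $\lfloor C_1(m+\bar\ell\,2^{-j/2})\rfloor+1$ at each point of each $Z_j$.

There are $O(\log n)$ values of $j$. Summing the geometric series gives

$$\ell\le C_3L_n+4C_1C_2\,2^{-j_0/2}\,\bar\ell,$$

with $C_3$ independent of $j_0$ and $C_0$. Fix $j_0$ so that the last term is at most $\bar\ell/2$, and take $C_0=2C_3$. Then $\ell\le\bar\ell\le n$. Use the scaling (5.4), and let the maximum be attained at $\zeta_0$.

**Location of the maximum.** For $a\in A$, Eq. (5.5) gives $|rq|\le e^{Cm}$ on $|\zeta-a|=3s$, with $C$ independent of $r$. Take $C_*>C$. Schwarz's lemma then gives $|rq|<1$ for $|\zeta-a|\le s$. Hence $d=d(\zeta_0)>s$.

Suppose $2^{-j-1}<d\le2^{-j}$ with $j\ge j_0$. A point of $Z_j$ then lies within $cd$ of $\zeta_0$, and the order of $r$ there exceeds the bound (5.7). This is impossible, so

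$$d>2^{-j_0}. \tag{6.2}$$

**Lower bounds.** By Lemma 3, $W\le CL_n$ on the disc of radius $3cd$ about $\zeta_1$, and the area mean of $W$ over that disc is at least $-CL_n$. Any subset occupying a fixed proportion of the disc therefore contains a point where $W\ge-CL_n$, with a larger $C$.

Apply this, on each side of $\Gamma$, to the points within $2cd$ of $\zeta_0$ and at distance at least $cd$ from $\Gamma$. By Eq. (6.2) these lie in a fixed compact set $K_0\subset D$, on which $g\ge g_0>0$.

On the plus side we obtain a point with $\log|rR|+ng\ge-CL_n$. On the minus side we obtain a point with

$$e^{-CL_n}\le|rR|e^{-ng}+|w|\,|rq|e^{-ng}\le e^{Cm-ng_0}+e^{Cm}|rq|e^{-ng}.$$

Since $L_n=o(n)$, the first term on the right is less than half the left side. Thus $\log|rq|-ng\ge-CL_n$ at that point.

**Conclusion.** The polynomial $r$ is monic, with its zeros in a fixed compact set disjoint from $D$. So $|\log|r||\le C_KL_n$ on $K$. Lemma 2 now gives the upper bounds in Eq. (6.1). We have also shown that the suprema of $U/L_n$ and $V/L_n$ over $K_0$ are bounded below.

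On a connected open set, a family of subharmonic functions that is locally bounded above, and whose suprema over a fixed compact set are bounded below, is bounded in $L^1_{\rm loc}$ [xi]. This gives the last bound. ∎

## 7. Details of the Pointwise Results

We now prove Theorem 3. The circle mean of a subharmonic function lies between its area mean over the disc and its supremum. By Eq. (6.1), the means of $U$ and $V$ over circles of fixed radius bounding closed discs in $D$ are $O(L_n)$. Jensen's formula gives, locally uniformly,

$$\log|q_n|=ng-\mathcal J(\cdot\,;q_n)+O(L_n),\qquad\log|R_n|=-ng-\mathcal J(\cdot\,;R_n)+O(L_n). \tag{7.1}$$

**Part (a).** The means over concentric circles of radii $\eta$ and $\eta/2$ differ by at least $\log2$ times the number of zeros in the smaller disc. Cover the compact set by finitely many such discs.

**Part (b).** Exhaust $D$ by compact sets $K_j$. Let $E_j$ be the set of points that lie within $e^{-\log^2n}$ of a zero of $q_nR_n$ in $K_j$, for infinitely many $n$. For every $t>0$,

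$$\sum_nL_ne^{-t\log^2n}<\infty .$$

So $\bigcup E_j$ has Hausdorff dimension zero. Outside this set, both Jensen sums are $O(L_n\log^2n)$ by (a). Since $f-\pi_n=R_n/q_n$, Eq. (4.5) follows from Eq. (7.1).

**Part (c).** Eq. (4.6) also follows from Eq. (7.1). For the second statement, consider

$$\delta_k=q_{k+1}R_k-q_kR_{k+1}=q_kq_{k+1}(\pi_{k+1}-\pi_k). \tag{7.2}$$

This is a polynomial and is bounded at infinity, so it is constant.

Put $M=L_n\log n$ and fix a closed disc in $D$. The functions $R_n$ and $q_k$, $n\le k\le2n$, have $O(n^2)$ zeros near it. Comparing areas, we find a point $\zeta^*$ of the disc at distance at least $1/(Cn)$ from all of them. By (a), their Jensen sums at $\zeta^*$ are $O(M)$. With $g^*=g(\zeta^*)$, we have at this point

$$|q_k|\ge e^{kg^*-CM},\qquad|f-\pi_k|\le e^{-2kg^*+CM},\qquad|f-\pi_n|\ge e^{-2ng^*-CM}.$$

Take $h=\lceil C'M\rceil\le n$ with $C'$ large. Then $|\pi_{n+h}-\pi_n|\ge\frac12e^{-2ng^*-CM}$ at $\zeta^*$. Telescoping and using Eq. (7.2), some $k\in[n,n+h)$ has $|\delta_k|\ge e^{-CM}$.

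Now evaluate this same constant at the prescribed point $\zeta$. Eq. (7.1) gives

$$e^{-CM}\le|\delta_k|\le e^{CL_n}\left(e^{-\mathcal J(\zeta;q_k)}+e^{-\mathcal J(\zeta;q_{k+1})}\right).$$

So one of the two Jensen sums is $O(M)$.

**Part (d).** Suppose $f-p/q=O(\zeta^{-2n-1-k})$ with $k\ge0$. Then $(p,q)$ satisfies Eq. (4.1). Proposition 4 did not use coprimality, so it applies to this pair.

Let the circle $|\zeta|=t$ enclose $\Gamma$ and the poles of $f$. Outside it, the maximum principle gives

$$V\le CL_n-k\log(|\zeta|/t).$$

The integral bound (6.1) on the annulus $2t\le|\zeta|\le3t$ forces $k=O(L_n)$. ∎

## 8. Differential Equations for the Integrals

For $S\subset\{1,\dots,N\}$, let $Q_S(z)$ be the principal submatrix of $Q(z)$. Its determinant has only real zeros, since $Q_S(0)$ is positive definite and $\varepsilon$ is symmetric. The Gaussian case of the next lemma is essentially that of Koyama and Takemura [xii].

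**Lemma 5.** *The functions (2.2) and (3.1) are holonomic. The function (2.2) is a component of a solution of a first-order linear system whose coefficients are polynomials in $z$, $b$ and the $1/\det Q_S(z)$. The initial values at $z=0$ are real-analytic in $b$.*

*Proof.* Let $\int_S$ denote integration over $x_i\le b_i$ for $i\in S$, with $x_i=b_i$ for $i\notin S$. Put $H=\nu+x^TQ(z)x$, taking $\nu=0$ in the Gaussian case.

The derivatives $\partial_iH$, $i\in S$, are affine coordinates on this face over the field $\mathbb C(z)$. Any polynomial $P$ on the face can therefore be written as

$$P=P_0+\sum_{i\in S}P_i\,\partial_iH,\qquad\deg P_i<\deg P, \tag{8.1}$$

with $P_0$ independent of $x$. Only $\det Q_S(z)$ enters the denominators.

In the Gaussian case, repeated integration by parts reduces $\int_SPe^{-H/2}$ to a combination of the integrals $\int_{S'}e^{-H/2}$ with $S'\subset S$. Taking $P=x^T\varepsilon x$ gives the system for these $2^N$ integrals. At $z=0$ they are entire in $b$.

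In the Student-t case, consider all integrals $\int_SPH^{-e}$ with

$$e\in\tfrac12(\nu+N)+\mathbb Z,\qquad2e\ge\nu+|S|+\deg P. \tag{8.2}$$

They converge for $z$ near $0$, and their span over $\mathbb C(z)$ is closed under $d/dz$. If $P$ is not constant then $e>1$, and Eq. (8.1) lets us integrate by parts. This lowers $\deg P$, preserves Eq. (8.2), and leaves no term at infinity. So we may take $P=1$.

Complete the square on the face, $H=H_0+y^TQ_Sy$. Here $H_0$ is rational in $z$, and $H_0(0)\ge\nu$. We have

$$\operatorname{div}(yH^{-e})=(|S|-2e)H^{-e}+2eH_0H^{-e-1}.$$

Integrating expresses $\int_SH^{-e-1}$ through integrals of $H^{-e}$ over the face and its facets. So the span is generated by one integral for each $S$, and has finite dimension. ∎

## 9. Application to the Gaussian and Student-t Series

Put $\zeta=1-1/z$ and $f(\zeta)=F(z)$. This change of variable takes $[n/n]$ to $\pi_n$, and $z=1$ to $\zeta=0$. The score (2.5) becomes $\mathcal J(0;q_k)$. Write $\Gamma_0=[\lambda_-,\lambda_+]$. The Green function of its complement has the value $\alpha$ at $0$.

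We shall use

$$1+z(\lambda-1)=\frac{\zeta-\lambda}{\zeta-1}. \tag{9.1}$$

For $\lambda\in\Gamma_0$ and $\zeta\notin\Gamma_0$, this number is not in $(-\infty,0]$.

### *Continuation of the Gaussian Integral*

Use polar coordinates $x=b-t\theta$, where $t>0$, $\theta\ge0$ and $\theta^T\rho_f^{-1}\theta=1$. With a finite positive measure $\mu$ of full support on the directions, we get

$$F(z)=e^{-b^TQ(z)b/2}\int\Psi(u,v)\,d\mu(\theta),\qquad u=\theta^TQ(z)\theta,\quad v=\theta^TQ(z)b, \tag{9.2}$$

$$\Psi(u,v)=\int_0^\infty t^{N-1}e^{-ut^2/2+vt}\,dt=u^{-N/2}\,\Psi(1,v/\sqrt u). \tag{9.3}$$

The last expression continues $\Psi$ to $u\notin(-\infty,0]$ and all $v$. Here $u$ is given by Eq. (9.1) with $\lambda=\theta^T\rho^{-1}\theta$. So $f$ is holomorphic off $\Gamma_0$.

In particular $F$ is holomorphic for $|z|<1/\max(\lambda_+-1,1-\lambda_-)$. This proves convergence when $\lambda_+<2$.

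Suppose $\lambda_+>2$, and choose $1/(\lambda_+-1)<z_1<1$. If the series converged at $1$, its even part would converge at $z_1$. Monotone convergence would then give

$$\int_{x\le b}\cosh\left(\tfrac12z_1x^T\varepsilon x\right)e^{-x^T\rho_f^{-1}x/2}\,dx<\infty .$$

But $Q(-z_1)$ is negative on an open cone of directions in the orthant, so this integral is infinite. This proves Theorem 1(a).

### *The Jump across the Cut*

**Lemma 6.** *Fix $\rho$ and $\rho_f$. For all $b$ outside the zero set of a nonzero real-analytic function, $\Gamma_0$ is a symmetric cut for the Gaussian $f$.*

*Proof.* Only (S3) remains. Remove from the interior of $\Gamma_0$ the point $1$ and the images of the zeros of all the $\det Q_S(z)$. This leaves finitely many open intervals, independent of $b$. By Lemma 5, the jump is analytic on each of them and real-analytic in $b$.

It is enough to fix one point in each interval, corresponding to $z=z_0$ say, and find one $b$ for which the jump there is nonzero. The product of the squared moduli of these jumps is then the required function of $b$.

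Choose $b$ so that $Q(z_0)b=-M(1,\dots,1)^T$, with $M$ large. At $z_0$ we then have $v\le-c'M$ for all $\theta$, with $c'>0$.

For nonreal $z$ near $z_0$ and $\pm\operatorname{Im}u\ge0$, rotate the ray in Eq. (9.3) to $\arg t=\mp\pi/4$. The factor $e^{-ut^2/2}$ has modulus at most one there, and $e^{vt}$ decays uniformly. So $\Psi$ is uniformly bounded, and we can take boundary values under the integral (9.2).

Directions with $u\ge0$ at $z_0$ contribute no jump. Those with $u<0$ form a nonempty open set, by Eq. (9.1) and the definition of $\Gamma_0$. For all of them $\lambda-1$ has the same sign, so $u$ approaches the negative axis from the same side. For $u<0$, Eq. (9.3) gives

$$\Psi(u+i0,v)-\Psi(u-i0,v)=-\int_{-i\infty}^{i\infty}t^{N-1}e^{|u|t^2/2+vt}\,dt=-i\sqrt{\frac{2\pi}{|u|}}\;\partial_v^{N-1}e^{-v^2/(2|u|)}. \tag{9.4}$$

The last derivative is positive when $v/\sqrt{|u|}$ lies to the left of all zeros of the Hermite polynomial of degree $N-1$. Since $|u|$ is bounded, this holds for all these directions once $M$ is large. There is then no cancellation in the $\theta$ integral, and the jump is nonzero. ∎

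### *The Student-t Integral and Zero Limits*

For the Student-t integral, factor out $1+x^T\rho_f^{-1}x/\nu$ in Eq. (3.1). For the Gaussian integral with $b=0$, use Eq. (9.2). In both cases

$$f(\zeta)=\int_{\Gamma_0}\left(\frac{\zeta-\lambda}{\zeta-1}\right)^{-e}d\tilde\mu(\lambda), \tag{9.5}$$

with $e>0$ and a finite positive measure $\tilde\mu$. So $f$ is holomorphic off $\Gamma_0$, and $|f|\le C|\operatorname{Im}\zeta|^{-e}$ on bounded sets.

Suppose $a$ is an isolated singularity. Averaging $\log|f|$ over the disc of radius $|\zeta-a|/2$ about $\zeta$ gives $|f(\zeta)|\le C|\zeta-a|^{-e}$. Thus $a$ is at worst a pole.

The singular points of the equation divide $\Gamma_0$ into finitely many intervals. Let $\Gamma$ be the union of the closures of those on which the jump is not identically zero. If $\Gamma$ is empty, then $f$ is rational and all high-order approximants are exact. Otherwise $\Gamma$ is a symmetric cut. Since $\Gamma\subset\Gamma_0$, its Green function is at least that of $\Gamma_0$.

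### *Completion of the Proofs*

Apply Theorem 3(c) at $\zeta=0$. Since $L_n\log n=o(n/\log n)$, the screening range contains an index with score $o(n)$. Eq. (4.6) gives Eq. (2.7). This proves Theorem 1(c) and the statements about $P_n^*$ in Theorem 2.

For the other statements, fix $\rho_f$ and $\varepsilon$. Consider the matrices $\rho_t=Q(t)^{-1}$, for those $t>0$ with $Q(t)$ positive definite. The generating function of $\rho_t$ is a constant multiple of $F(tz)$. Its Padé error at $1$ is therefore a constant multiple of $f-\pi_n$ at $\zeta=1-1/t$.

Passing to $\rho_t$ replaces each ratio $\lambda$ by $1+t(\lambda-1)$. Hence the rate (2.4) for $\rho_t$ is the Green function of $\Gamma_0$ at $1-1/t$.

A set of Hausdorff dimension zero meets the real line in a null set. Theorem 3(b) therefore gives the asserted rates for almost every $t$. This holds for every direction $\varepsilon$: for almost every $b$ in Theorem 1, and for the fixed $b$ in Theorem 2. The sets involved are Borel. Fubini's theorem, in polar coordinates on the space of symmetric matrices $\varepsilon$, completes the proofs of Theorems 1 and 2. ∎

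## 10. An Example of Divergence of the Padé Approximants

Spurious poles can be dense even for simple algebraic functions [vi]. The same mechanism occurs for a Gaussian integral.

**Proposition 7.** *Let $N=3$, $b=0$, let $\rho_f$ be the identity, and let $\rho^{-1}=\operatorname{diag}(1+t,\,1+t/5,\,1+t/5)$. For $t$ in a dense $G_\delta$ subset of $(-1,\infty)$, we have $\limsup|P_n|=\infty$.*

*Proof.* Up to a factor independent of $n$, $P_n$ is the value at $z=t$ of the $[n/n]$ approximant of

$$\frac1{y(y^2+4)},\qquad y=\sqrt{1+z}.$$

Put $\vartheta=\arctan2$. Then $\vartheta/\pi$ is irrational, since $e^{2i\vartheta}=(-3+4i)/5$ is not an algebraic integer. With $M=2n+1$, define

$$h(y)=y+\frac{y^2+4}{M}+2\cot M\vartheta,\qquad E(y)=(1-y)^Mh(y). \tag{10.1}$$

The coefficient of $y^{M+1}$ in $E$ is zero. Also $E(2i)$ is real, so the odd part of $E$ is divisible by $y^2+4$. Hence

$$E(y)=B_n(z)-y(y^2+4)A_n(z),$$

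with polynomials $A_n,B_n$ of degree at most $n$. Since $E=O(z^{2n+1})$, the approximant is $A_n/B_n$.

Fix $y_0>0$ with $y_0\ne1$, and take a subsequence along which $2\cot M\vartheta\to y_0$. Uniformly near $y_0$,

$$\frac{2B_n}{(1+y)^M}=h(-y)+\left(\frac{1-y}{1+y}\right)^Mh(y)\ \longrightarrow\ y_0-y .$$

So $B_n$ vanishes at real points $y_n\to y_0$. There $E\ne0$, because $h(y_n)\to2y_0$. Hence $A_n\neq0$ there, and these points are poles.

The open sets $\bigcup_{n\ge j}\{t:|A_n(t)/B_n(t)|>j\}$ are therefore dense in $(-1,\infty)$. Baire's theorem completes the proof. ∎

The exceptional set includes small values of $t$, for which the original series converges.

## 11. Limitations, Logical Flow Chart

The results are asymptotic in $n$ with $N$ fixed. The rate $\alpha$ involves only $\lambda_\pm$, but the constants depend on the dimension and the data. The number of integrals in $I^{(\beta)}$ grows like $N^{2\beta}$, and we make no claim about running time or rounding error. Theorem 3 leaves out single-valued functions, and functions with an essential singularity off the cut.

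The procedure justified by Theorem 1(c) and Theorem 2 is as follows.

1. Choose a positive-definite one-factor matrix $\rho_f$.
2. Find the smallest interval containing $1$ and the eigenvalues of $\rho_f\rho^{-1}$. It contains $[\lambda_-,\lambda_+]$, so it gives a lower bound for $\alpha$. Take $\eta>0$ below its left endpoint.
3. Compute $I^{(0)},\dots,I^{(2n)}$ by the method of Ref. i.
4. Form $[k/k]$ for $n-n/\log n\le k\le n$, and find the poles.
5. Return the value at $z=1$ of the approximant with the least score (2.5).
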